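\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\EE}{{\rm E}}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Supp}{Supp}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Robust spiked random matrices\\ and a matrix comparison principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the two main theorems of \citet{COU15} on Maronna's estimator of scatter for a low rank signal in impulsive noise. The first replaces the estimator, in spectral norm, by a weighted sample covariance matrix. The second describes its isolated eigenvalues and their eigenvectors. We check that one explicit matrix $B$ nearly solves the estimating equation, and then trap the estimator between $(1-\varepsilon)B$ and $(1+\varepsilon)B$ by monotonicity. The implicit weights of the estimator are never studied. The spikes are read from one Schur complement at fixed real points. The only random matrix inputs are the trace lemma, the extreme singular values of a Gaussian matrix, and the Mar\v{c}enko--Pastur theorem. The tail and moment conditions originally imposed on the noise are not needed.
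\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When the dimension $N$ and the sample size $n$ grow proportionally, a sufficiently strong signal of fixed rank creates isolated eigenvalues in the sample covariance matrix \citep{BAI06,PAU07,BEN12}. Impulsive noise can hide these eigenvalues or create false ones. \citet{COU15} showed that the robust estimator of scatter $\hat C_N$ of \citet{MAR76} repairs this. Theorem~1 of that article approximates $\hat C_N$ by an explicit matrix $\hat S_N$. Its Theorem~2, the main result, shows that the eigenvalues of $\hat C_N$ above an explicit level $S^+$ come from the signal, and builds from them consistent estimators of the signal powers and eigenspaces.

The difficulty is that $\hat C_N$ is a weighted sample covariance matrix whose $n$ weights depend on $\hat C_N$ itself. The original proof adapts the analysis of pure noise by \citet{CPS14,CPS15}, which controls all these weights simultaneously. This takes a priori upper and lower bounds on $n$ implicit quadratic forms, a truncation of the large noise amplitudes, and a condition linking the tail of the noise to the weight function. The signal is handled through a $2L\times 2L$ determinant, with $L$ the number of sources, together with moment bounds for bilinear forms of the resolvent, the argument principle and residue calculus. The determinant analysis is repeated for the leave-one-out matrices to keep their eigenvalues away from zero.

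Later works treat neighboring models. \citet{KAM17} extend the same method, with the same tail condition, to signals of rank proportional to $N$. \citet{ZHA16} study Tyler's estimator by perturbing an approximate solution of the equations for the weights, which requires inverting their Jacobian. \citet{ROM23} prove non-asymptotic bounds in settings where all weights concentrate around one value. \citet{LOU22} allow for impulsive noise and a signal, and use a contraction argument for a regularized estimator. These results do not cover the unregularized estimator in the model of \citet{COU15}.

The present article proves both theorems of \citet{COU15} by comparing matrices instead of weights. Write the estimating equation as $Z=F(Z)$. The map $F$ preserves the order of Hermitian matrices, and $F(\theta Z)\prec\theta F(Z)$ for $\theta>1$. Each sample contributes a nonnegative term to the margin in this inequality. For a sample of very large amplitude that term is almost zero, which is the obstacle to arguing weight by weight. In the matrix order such samples can be ignored, because the samples of moderate amplitude alone give a margin bounded below by a fixed multiple of $I_N$. This margin absorbs the error made by an approximate solution.

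Most of the ingredients are known. The approximate solution and the calculation that suggests it are due to \citet{CPS15} and \citet{COU15}, who also use samples of moderate amplitude to bound smallest eigenvalues. Comparison for monotone subhomogeneous maps is classical \citep{KRA64,YAT95}, and arguments of this kind underlie uniqueness and convergence results for estimators of scatter \citep{MAR76,KEN91,SRA15,CPS15}. The Schur complement approach to spikes follows \citet{PAU07}; see also \citet{JOH18}. What we add is the use of the uniform matrix margin to pass directly from the approximate solution to the true one.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:conclusion} discusses their scope. All proofs are in Section~\ref{sec:proof}.

{\it Notations}: We write $X^*$ for the conjugate transpose and $\Vert\cdot\Vert$ for the Euclidean or spectral norm. For Hermitian matrices, $X\preceq Y$ (resp.\ $X\prec Y$) means that $Y-X$ is nonnegative (resp.\ positive) definite. A standard Gaussian vector or matrix has independent $\mathcal{CN}(0,1)$ entries. The unit mass at $x$ is ${\bm\delta}_x$, and ``a.s.'' stands for almost surely.

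\section{Model and Motivation}
\label{sec:model}

The observations are
\begin{align}
	\label{eq:model}
	y_i=As_i+\sqrt{\tau_i}\,w_i\in\CC^N,\qquad 1\leq i\leq n,
\end{align}
where $As_i$ is the signal emitted by $L$ sources and $\tau_i$ is the noise level of sample $i$.

\begin{assumption}
	\label{ass:y}
	The integer $L$ and the numbers $p_1\geq\ldots\geq p_L\geq0$ are fixed, and:
	\begin{enumerate}
		\item $\tau_1,\ldots,\tau_n>0$, and $\frac1n\sum_i{\bm\delta}_{\tau_i}$ converges weakly a.s.\ to a probability measure $\nu$ on $[0,\infty)$;
		\item the $w_i$ are independent and uniform on the sphere of radius $\sqrt N$ in $\CC^N$;
		\item $A\in\CC^{N\times L}$ satisfies $A^*A\asto P\triangleq\diag(p_1,\ldots,p_L)$;
		\item the entries of $s_1,\ldots,s_n\in\CC^L$ are independent and centered, have variance one, and their moments of each order are uniformly bounded;
		\item the three families $(A,\tau_1,\ldots,\tau_n)$, $(s_i)$ and $(w_i)$ are independent.
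	\end{enumerate}
\end{assumption}

\begin{assumption}
	\label{ass:u}
	The function $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing. The function $\phi(x)\triangleq xu(x)$ is strictly increasing, with a finite limit $\phi_\infty>1$ at infinity. Moreover $\nu(\{0\})<1-\phi_\infty^{-1}$.
\end{assumption}

\begin{assumption}
	\label{ass:c}
	As $n\to\infty$, $c_n\triangleq N/n\to c\in(0,\phi_\infty^{-1})$.
\end{assumption}

\begin{remark}[Relation to the original hypotheses]
	Item~5 of Assumption~\ref{ass:y} spells out the independence used in the proofs of \citet{COU15}. The other conditions are those of that article, except that two have been removed: the normalization $\int t\,\nu(dt)=1$, and the tail condition
	\begin{align}
		\label{eq:tail}
		\lim_{t\to\infty}\frac{\nu((t,\infty))}{\phi(at)-\phi(bt)}=0\qquad\text{for all }a>b>0.
	\end{align}
\end{remark}

The estimator $\hat C_N$ is the positive definite solution of $Z=F(Z)$, where
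\begin{align*}
	F(Z)\triangleq\frac1n\sum_{i=1}^n u\left(\frac1Ny_i^*Z^{-1}y_i\right)y_iy_i^*.
\end{align*}
Its existence and uniqueness are part of Theorem~\ref{th:1}. Its eigenvalues are $\hat\lambda_1\geq\ldots\geq\hat\lambda_N$, with orthonormal eigenvectors $\hat u_1,\ldots,\hat u_N$.

Since $c\phi_\infty<1$, the map $g(x)\triangleq x/(1-c\phi(x))$ is an increasing homeomorphism of $[0,\infty)$. Put $v\triangleq u\circ g^{-1}$ and $\psi(x)\triangleq xv(x)$; these are the functions $v_c$ and $\psi_c$ of \citet{COU15}. Then $v$ is positive, continuous and non-increasing. From $\psi\circ g=\phi/(1-c\phi)$ we see that $\psi$ increases to $\psi_\infty\triangleq\phi_\infty/(1-c\phi_\infty)$ and that
\begin{align}
	\label{eq:psiphi}
	\frac{\psi}{1+c\psi}=\phi\circ g^{-1}.
\end{align}
There is therefore a unique $\gamma>0$ with
\begin{align}
	\label{eq:gamma}
	\int\frac{\psi(t\gamma)}{1+c\psi(t\gamma)}\,\nu(dt)=1,
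\end{align}
because the left-hand side increases continuously and strictly in $\gamma$, from $0$ to $\phi_\infty\nu((0,\infty))>1$. The noise level after weighting is
\begin{align*}
	d(t)\triangleq t\,v(t\gamma)=\psi(t\gamma)/\gamma\leq\psi_\infty/\gamma.
\end{align*}

\section{Main Results}
\label{sec:results}

Let $\tilde w_i\triangleq\rho_iw_i$, where the $\rho_i>0$ are independent of each other and of all other variables, and $2N\rho_i^2$ is chi-square with $2N$ degrees of freedom. The $\tilde w_i$ are then independent standard Gaussian vectors.

\begin{theorem}[Equivalent model]
	\label{th:1}
	Under Assumptions~\ref{ass:y}--\ref{ass:c}, a.s.\ for all large $n$ the map $F$ has exactly one positive definite fixed point $\hat C_N$, and
	\begin{align*}
		\Vert\hat C_N-\hat S_N\Vert\asto0,
	\end{align*}
	where
	\begin{align*}
		\hat S_N\triangleq\frac1n\sum_{i=1}^nv(\tau_i\gamma)\left(As_i+\sqrt{\tau_i}\,\tilde w_i\right)\left(As_i+\sqrt{\tau_i}\,\tilde w_i\right)^*.
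	\end{align*}
\end{theorem}

Let $\mu$ be the limiting spectral distribution of $\hat S_N$ when $A=0$, and let $S_\mu^-$ and $S_\mu^+$ be the extreme points of its support. By the classical Facts~\ref{fact:sv} and~\ref{fact:mp} recalled in Section~\ref{sec:strategy}, $\mu$ exists and
\begin{align*}
	S_\mu^+\leq S^+\triangleq\frac{\psi_\infty}{\gamma}(1+\sqrt c)^2=\frac{\phi_\infty(1+\sqrt c)^2}{\gamma(1-c\phi_\infty)}.
\end{align*}
Also by Fact~\ref{fact:mp}, for $x>S_\mu^+$ the function $\delta(x)\triangleq c\int(\lambda-x)^{-1}\mu(d\lambda)$ satisfies\footnote{Equation~\eqref{eq:delta} can have several real roots. Our definition selects the one used by \citet{COU15}, for which $\delta/c$ is the limit of the normalized trace of the resolvent.}
\begin{align}
	\label{eq:delta}
	x=-\frac c{\delta(x)}+\int\frac{d(t)}{1+\delta(x)d(t)}\,\nu(dt),
\end{align}
and $1+\delta(x)d(t)$ is bounded below by a positive constant on $\Supp(\nu)$, locally uniformly in $x$. For these $x$ define
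\begin{align*}
	\alpha(x)&\triangleq\int\frac{v(t\gamma)}{1+\delta(x)d(t)}\,\nu(dt),\qquad
	f(x)\triangleq-\frac{c}{\delta(x)\alpha(x)},\\
	\omega(x)&\triangleq\frac{\displaystyle\int\frac{v(t\gamma)}{(1+\delta(x)d(t))^2}\,\nu(dt)}{\displaystyle\alpha(x)\left(1-\frac1c\int\frac{\delta(x)^2d(t)^2}{(1+\delta(x)d(t))^2}\,\nu(dt)\right)}.
\end{align*}
Note that $\delta<0<\delta'$. Differentiating \eqref{eq:delta} shows that the large parenthesis in $\omega$ equals $\delta^2/(c\delta')$. The numerator of $\omega$ equals $(\delta\alpha)'/\delta'$. Hence
\begin{align}
	\label{eq:omega}
	0<\omega=\frac{c\,(\delta\alpha)'}{\delta^2\alpha}=\alpha f'.
\end{align}
Since $\delta(x)\to0$ as $x\to\infty$, it follows that $f$ is an increasing bijection from $(S^+,\infty)$ onto $(p_-,\infty)$, where $p_-\triangleq\lim_{x\downarrow S^+}f(x)$ is the detectability threshold. Put $\mathcal L\triangleq\{j:p_j>p_-\}$. For $j\in\mathcal L$, let $\Lambda_j>S^+$ be the solution of $f(\Lambda_j)=p_j$.\footnote{There is no other positive solution outside $[S_\mu^-,S_\mu^+]$. Indeed, $f$ increases on all of $(S_\mu^+,\infty)$, and the formula defining it is negative on $(0,S_\mu^-)$, where $\delta>0$.}

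\begin{theorem}[Localization and estimation]
	\label{th:2}
	Suppose Assumptions~\ref{ass:y}--\ref{ass:c} hold, and let $u_1,\ldots,u_L$ be orthonormal eigenvectors of $AA^*$ for its $L$ largest eigenvalues, in decreasing order.

	\medskip
	{\sf 0. Extreme eigenvalues.} We have $\hat\lambda_j\asto\Lambda_j$ for $j\in\mathcal L$, and
	\begin{align*}
		\limsup_n\hat\lambda_{|\mathcal L|+1}\leq S^+\quad\text{a.s.}
	\end{align*}

	{\sf 1. Power estimation.} For $j\in\mathcal L$, $f(\hat\lambda_j)\asto p_j$.

	\medskip
	{\sf 2. Bilinear form estimation.} For $j\in\mathcal L$ and any deterministic sequences of unit vectors $a,b\in\CC^N$,
	\begin{align*}
		\sum_{k:\,p_k=p_j}a^*u_ku_k^*b-\sum_{k:\,p_k=p_j}\omega(\hat\lambda_k)\,a^*\hat u_k\hat u_k^*b\asto0.
	\end{align*}
\end{theorem}

The numbers $\omega(\hat\lambda_k)$ are the coefficients $w_k$ of \citet[Theorem~2]{COU15}. Identity \eqref{eq:omega} explains their form: up to the factor $\alpha$, they are the slope of the map from eigenvalue to power.

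\section{Concluding Remarks}
\label{sec:conclusion}

Theorems~\ref{th:1} and~\ref{th:2} contain Theorems~1 and~2 of \citet{COU15}. Removing \eqref{eq:tail} enlarges their range even for light-tailed noise. For instance, if $\phi(x)=\phi_\infty(1-e^{-x})$, then \eqref{eq:tail} fails when $\nu$ is the exponential law of mean one. In the proof below, large values of $\tau_i$ need no separate treatment, because $v(\tau_i\gamma)$ and $d(\tau_i)$ are bounded.

We do not revisit the two applications that \citet{COU15} derives from these theorems, namely the plug-in estimators for unknown $\nu$ and the robust G-MUSIC algorithm. The argument also relies on $\phi$ being strictly increasing. It says nothing about Tyler's estimator, for which $\phi$ is constant and the margin vanishes.

\section{Proof of the main results}
\label{sec:proof}

\subsection{Notations}

We condition on $A$ and the $\tau_i$, and treat them as deterministic from now on. Limits and the symbols $o(\cdot)$, $O(\cdot)$ are meant almost surely as $n\to\infty$, and \emph{uniformly in the sample index}. Inequalities are meant for all large $n$, almost surely. The inverse of a singular matrix is set to zero; this will concern only finitely many $n$.

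Write $v_i=v(\tau_i\gamma)$ and $d_i=d(\tau_i)=\tau_iv_i$, which are bounded. Let $T$, $V$, $D$ be the diagonal matrices with entries $\tau_i$, $v_i$, $d_i$. Let $Y$, $S$, $W$, $\tilde W$ be the matrices with columns $y_i$, $s_i$, $w_i$, $\tilde w_i$. Finally put
\begin{align*}
	B\triangleq\frac1n\sum_{i=1}^nv_iy_iy_i^*,\qquad X\triangleq\frac1{\sqrt n}\left(ASV^{\frac12}+\tilde WD^{\frac12}\right),
\end{align*}
so that $\hat S_N=XX^*$.

\subsection{Overall proof strategy}
\label{sec:strategy}

Section~\ref{sec:lower} shows that the samples of moderate amplitude have a covariance matrix bounded away from zero. This bound is used twice in Section~\ref{sec:th1}: to show that $F(B)-B$ is small, and to obtain the margin that traps $\hat C_N$. Sections~\ref{sec:eigenvalues} and~\ref{sec:eigenvectors} analyze $\hat S_N$. We use three classical facts.

\begin{fact}[Trace lemma]
	\label{fact:trace}
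	Let $\xi\in\CC^k$ have independent centered entries of variance one, with twelfth moments at most $C_0$. For deterministic $M\in\CC^{k\times k}$,
	\begin{align*}
		\EE\,|\xi^*M\xi-\tr M|^6\leq Ck^3\Vert M\Vert^6,
	\end{align*}
	where $C$ depends only on $C_0$.
\end{fact}

\begin{fact}[Extreme singular values]
	\label{fact:sv}
	Let $G$ be an $N\times k$ standard Gaussian matrix, with $N/n\to c$ and $k/n\to c'>c$. For each $\varepsilon>0$, except on an event of probability exponentially small in $n$, the $N$ singular values of $G/\sqrt n$ lie in $[\sqrt{c'}-\sqrt c-\varepsilon,\sqrt{c'}+\sqrt c+\varepsilon]$.
\end{fact}

\begin{fact}[Mar\v{c}enko--Pastur theorem]
	\label{fact:mp}
	Let $G$ be an $N\times n$ standard Gaussian matrix with $N/n\to c$. Let $D\succeq0$ be deterministic, diagonal and bounded, with spectral distribution converging weakly to $H$. Then the spectral distribution of $\frac1nGDG^*$ converges weakly a.s.\ to a compactly supported law $\mu$ depending only on $c$ and $H$. For $x>\max\Supp(\mu)$, the number $\delta=c\int(\lambda-x)^{-1}\mu(d\lambda)$ satisfies $1+\delta t>0$ for all $t\in\Supp(H)$, and $x=-c/\delta+\int t(1+\delta t)^{-1}H(dt)$.
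\end{fact}

Fact~\ref{fact:trace} is a case of \citet[Lemma~B.26]{BS10}. Fact~\ref{fact:sv} is the Bai--Yin theorem \citep[Theorem~5.11]{BS10} combined with Gaussian concentration \citep{LED01}, singular values being $1$-Lipschitz functions of $G$. The convergence in Fact~\ref{fact:mp} is from \citet{MAR67} and \citet{SIL95}. \citet[Theorem~4.1]{CHO95} give the equation on the real line and $-1/\delta\notin\Supp(H)$; the sign of $1+\delta t$ follows by continuity from $x=\infty$. For us, $H$ is the image of $\nu$ under $d$.

Fact~\ref{fact:trace} is used in the following form. Suppose that for each $n$ we have at most $n$ pairs $(\xi_j,M_j)$ of dimension $O(n)$, where $\xi_j$ is as in Fact~\ref{fact:trace} and is independent of $M_j$. Then
\begin{align}
	\label{eq:trace}
	\Vert M_j\Vert=O(1)\quad\Longrightarrow\quad\xi_j^*M_j\xi_j=\tr M_j+o(n).
\end{align}
Indeed, for any integer $m$ and $\varepsilon>0$, the probability that some $j$ has $\Vert M_j\Vert\leq m$ and an error larger than $\varepsilon n$ is at most a constant times $n\cdot n^{-3}$. The Borel--Cantelli lemma gives \eqref{eq:trace}.

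With identity matrices for the $M_j$, \eqref{eq:trace} gives $\rho_j=1+o(1)$, $\Vert s_j\Vert^2=o(n)$ and $\tr SS^*=O(n)$. Fact~\ref{fact:sv} gives $\Vert\tilde W\Vert=O(\sqrt n)$. Since $W-\tilde W=\tilde W\diag(\rho_j^{-1}-1)$ and $n^{-\frac12}YV^{\frac12}-X=n^{-\frac12}(W-\tilde W)D^{\frac12}$, we obtain
\begin{align}
	\label{eq:gauss}
	\Vert W-\tilde W\Vert=o(\sqrt n),\qquad\Vert X\Vert=O(1),\qquad\Vert B-\hat S_N\Vert\to0.
\end{align}
In particular $\Vert B\Vert=O(1)$.

\subsection{Localization of the smallest eigenvalues}
\label{sec:lower}

Since $\nu((0,\infty))>\phi_\infty^{-1}>c$, we can fix $0<t_-<t_+<\infty$ and $c'$ with $c<c'<\nu((t_-,t_+))$. Let $\mathcal I\triangleq\{i:t_-<\tau_i<t_+\}$.

\begin{lemma}
	\label{le:lower}
	There is a constant $\kappa>0$ such that, a.s.\ for all large $n$,
	\begin{align*}
		\frac1n\sum_{i\in\mathcal I\setminus\{j\}}y_iy_i^*\succeq\kappa I_N\qquad\text{for all }1\leq j\leq n.
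	\end{align*}
\end{lemma}
\begin{proof}
	Let $k=\lfloor c'n\rfloor$. By weak convergence, $|\mathcal I|\geq k+L+1$ for large $n$. Fix $j$, and let the subscript $J$ denote restriction to the samples in $J=\mathcal I\setminus\{j\}$. The matrix $S_JT_J^{-\frac12}$ has $L$ rows, so its kernel contains $k$ orthonormal vectors. Choose them as a measurable function of $S$, and let them be the columns of $E_j$. Multiplication by $E_j$ removes the signal: $Y_JT_J^{-\frac12}E_j=W_JE_j$. Therefore
	\begin{align*}
		Y_JY_J^*\succeq t_-Y_JT_J^{-1}Y_J^*\succeq t_-(W_JE_j)(W_JE_j)^*.
	\end{align*}
	Given $S$, the $N\times k$ matrix $\tilde W_JE_j$ is standard Gaussian. By Fact~\ref{fact:sv} and a union bound over $j$, its smallest singular value is at least $(\sqrt{c'}-\sqrt c-o(1))\sqrt n$. By \eqref{eq:gauss} the same holds for $W_JE_j$. Any positive $\kappa<t_-(\sqrt{c'}-\sqrt c)^2$ will do.\qed
\end{proof}

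\subsection{Proof of Theorem~\ref{th:1}}
\label{sec:th1}

We first show that $B$ is almost a fixed point. Put $q_j\triangleq\frac1Ny_j^*B^{-1}y_j$.

\begin{lemma}
	\label{le:approx}
	We have $\Vert F(B)-B\Vert\asto0$. Moreover, a.s.\ for all large $n$, $q_j\leq t_+\gamma+1$ for all $j\in\mathcal I$.
\end{lemma}
\begin{proof}
	Let $B_j=B-\frac1nv_jy_jy_j^*$, which is independent of $\tilde w_j$. Lemma~\ref{le:lower} gives $B\succeq B_j\succeq\kappa v(t_+\gamma)I_N$. So $\gamma_n\triangleq\frac1N\tr B^{-1}$ is bounded. Also $\tr B_j^{-1}=\tr B^{-1}+O(1)$, since $B_j^{-1}-B^{-1}$ has rank at most one and bounded norm. As $\Vert\sqrt{v_j}\,y_j-\sqrt{d_j}\,\tilde w_j\Vert=o(\sqrt n)$, \eqref{eq:trace} yields
	\begin{align*}
		h_j\triangleq\frac{v_j}Ny_j^*B_j^{-1}y_j=d_j\gamma_n+o(1).
	\end{align*}
	By the Sherman--Morrison formula,
	\begin{align}
		\label{eq:vq}
		v_jq_j=\frac{h_j}{1+c_nh_j}=\frac{d_j\gamma_n}{1+cd_j\gamma_n}+o(1).
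	\end{align}
	The average of the left-hand side over $j$ is $\frac1N\tr(B^{-1}B)=1$. Every limit point $\gamma'$ of $\gamma_n$ thus satisfies
	\begin{align*}
		\int\frac{d(t)\gamma'}{1+cd(t)\gamma'}\,\nu(dt)=1.
	\end{align*}
	This integral is strictly increasing in $\gamma'$, and it equals one at $\gamma'=\gamma$ by \eqref{eq:gamma}. Hence $\gamma_n\to\gamma$.

	Now let $r_j=g^{-1}(\tau_j\gamma)$, so that $v_j=u(r_j)$. By \eqref{eq:psiphi}, the right-hand side of \eqref{eq:vq} is $\phi(r_j)+o(1)$. That is,
	\begin{align}
		\label{eq:qr}
		u(r_j)(q_j-r_j)=o(1).
	\end{align}
	For $j\in\mathcal I$ we have $r_j\leq t_+\gamma$ and $u(r_j)\geq v(t_+\gamma)$, which proves the second claim.

	It also follows from \eqref{eq:qr} that $u(q_j)/u(r_j)\to1$ uniformly in $j$. It suffices to check this along any sequence of pairs $(n,j)$, with $n\to\infty$, on which $r_j$ has a limit in $[0,\infty]$. If the limit is finite, $q_j$ has the same limit, and $u$ is continuous and positive there. If it is infinite, then $\phi(r_j)(q_j/r_j-1)\to0$ gives $q_j/r_j\to1$, so that
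	\begin{align*}
		\frac{u(q_j)}{u(r_j)}=\frac{\phi(q_j)}{\phi(r_j)}\,\frac{r_j}{q_j}\to1.
	\end{align*}
	The matrices $F(B)$ and $B$ are sums of the same nonnegative matrices $\frac1ny_jy_j^*$, with weights $u(q_j)$ and $u(r_j)$. Hence $\Vert F(B)-B\Vert\leq o(1)\Vert B\Vert\to0$.\qed
\end{proof}

Next come two deterministic properties of $F$. Matrix inversion and $u$ both reverse order, so $0\prec Z\preceq Z'$ implies $F(Z)\preceq F(Z')$. Also, for $\theta>0$,
\begin{align}
	\label{eq:scale}
	\theta^{-1}F(\theta Z)-F(Z)=\frac1n\sum_{i=1}^n\Delta_\theta\left(\frac1Ny_i^*Z^{-1}y_i\right)y_iy_i^*,
\end{align}
where $\Delta_\theta(q)\triangleq\theta^{-1}u(q/\theta)-u(q)$. We have $q\Delta_\theta(q)=\phi(q/\theta)-\phi(q)$ and $\Delta_\theta(0)=(\theta^{-1}-1)u(0)$. So the continuous function $\Delta_\theta$ is strictly positive on $[0,\infty)$ if $\theta<1$, and strictly negative if $\theta>1$.

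\begin{lemma}[Comparison principle]
	\label{le:compare}
	Suppose that $y_1,\ldots,y_n$ span $\CC^N$, and that $Z_-,Z_+\succ0$ satisfy $Z_-\preceq F(Z_-)$ and $F(Z_+)\preceq Z_+$. Then $F$ has exactly one positive definite fixed point $Z$, and $Z_-\preceq Z\preceq Z_+$.
\end{lemma}
\begin{proof}
	Let $\theta$ be the least number with $Z_-\preceq\theta Z_+$. If $\theta>1$, monotonicity and \eqref{eq:scale} give
	\begin{align*}
		Z_-\preceq F(Z_-)\preceq F(\theta Z_+)\prec\theta F(Z_+)\preceq\theta Z_+,
	\end{align*}
	which contradicts minimality. So $Z_-\preceq Z_+$. The iterates of $F$ started at $Z_-$ then increase and stay below $Z_+$. By continuity of $F$, their limit is a fixed point. Applying the first step to two fixed points, in both orders, shows that they are equal.\qed
\end{proof}

To prove Theorem~\ref{th:1}, fix $\varepsilon\in(0,1)$. Let $m>0$ be a common lower bound for $\Delta_{1-\varepsilon}$ and $-\Delta_{1+\varepsilon}$ on $[0,t_+\gamma+1]$. Take $Z=B$ and $\theta=1\mp\varepsilon$ in \eqref{eq:scale}. All terms of the sum have the same sign, so we may discard those with $i\notin\mathcal I$. Lemmas~\ref{le:lower} and~\ref{le:approx} then give, for large $n$,
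\begin{align*}
	(1-\varepsilon)^{-1}F((1-\varepsilon)B)&\succeq F(B)+m\kappa I_N\succeq B,\\
	(1+\varepsilon)^{-1}F((1+\varepsilon)B)&\preceq F(B)-m\kappa I_N\preceq B.
\end{align*}
The $y_i$ span $\CC^N$ by Lemma~\ref{le:lower}. By Lemma~\ref{le:compare}, $\hat C_N$ exists, is unique, and satisfies
\begin{align*}
	(1-\varepsilon)B\preceq\hat C_N\preceq(1+\varepsilon)B.
\end{align*}
Letting $\varepsilon\to0$ along a sequence and using \eqref{eq:gauss} proves Theorem~\ref{th:1}.\qed

\subsection{Eigenvalues of $\hat C_N$ and power estimation}
\label{sec:eigenvalues}

Let $U=[u_1,\ldots,u_L]$ and complete it to a deterministic unitary matrix $[U,U_\perp]$. Then $U_\perp^*A=0$ and $U^*AA^*U\to P$. In this basis $X$ has the two blocks
\begin{align*}
	X_1=\frac1{\sqrt n}\left(U^*ASV^{\frac12}+U^*\tilde WD^{\frac12}\right),\qquad X_2=\frac1{\sqrt n}U_\perp^*\tilde WD^{\frac12}.
\end{align*}
They are independent, because $U^*\tilde W$ and $U_\perp^*\tilde W$ are independent standard Gaussian matrices, independent of $S$. Since $d_i\leq\psi_\infty/\gamma$, Fact~\ref{fact:sv} gives $\limsup_n\Vert X_2\Vert^2\leq S^+$. For fixed $x>S^+$, the matrix $Q\triangleq(xI_{N-L}-X_2X_2^*)^{-1}$ therefore satisfies
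\begin{align}
	\label{eq:Q}
	Q\succ0,\qquad\limsup_n\Vert Q\Vert\leq(x-S^+)^{-1}.
\end{align}
The Schur complement of the block $Q^{-1}$ in $xI_N-\hat S_N$ is the $L\times L$ matrix
\begin{align*}
	K_n(x)\triangleq xI_L-X_1RX_1^*,\qquad R\triangleq I_n+X_2^*QX_2.
\end{align*}

\begin{lemma}
	\label{le:schur}
	For each $x>S^+$ and each bounded deterministic sequence $e\in\CC^{N-L}$,
	\begin{align*}
		K_n(x)\asto\alpha(x)\left(f(x)I_L-P\right),\qquad X_1X_2^*Qe\asto0.
	\end{align*}
\end{lemma}
\begin{proof}
	Let $M$ be an $n\times n$ matrix that depends only on $X_2$, with $\Vert M\Vert=O(1)$. Each entry of $nX_1MX_1^*$ is a quadratic form, with a matrix of norm $O(1)$, in the $2Ln$ independent entries of $S$ and $U^*\tilde W$. By \eqref{eq:trace} it is within $o(n)$ of its mean given $X_2$. The columns of $\sqrt nX_1$ are independent and centered, with covariances $v_jU^*AA^*U+d_jI_L$. Hence
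	\begin{align}
		\label{eq:X1}
		X_1MX_1^*=\frac1n\sum_{j=1}^nM_{jj}\left(v_jP+d_jI_L\right)+o(1).
	\end{align}
	The second claim follows by taking $M=(X_2^*Qe)(X_2^*Qe)^*$, which is nonnegative and has bounded trace.

	For the first claim we need the diagonal of $R$. Let $z_j$ be column $j$ of $X_2$, and let $Q_j=(xI_{N-L}-\sum_{i\neq j}z_iz_i^*)^{-1}$. Then $Q_j$ is independent of $z_j$, $0\prec Q_j\preceq Q$, and $Q-Q_j$ has rank at most one. So \eqref{eq:trace} gives $z_j^*Q_jz_j=\frac{d_j}n\tr Q+o(1)$. Fact~\ref{fact:mp}, applied in dimension $N-L$, and \eqref{eq:Q} give $\frac1n\tr Q\to-\delta(x)$. By the Sherman--Morrison formula,
	\begin{align*}
		\frac1{R_{jj}}=\frac1{1+z_j^*Qz_j}=1-z_j^*Q_jz_j=1+\delta(x)d_j+o(1).
	\end{align*}
	As $1\leq R_{jj}\leq\Vert R\Vert=O(1)$, the numbers $1+\delta(x)d_j$ are bounded below by a positive constant for large $n$, and $R_{jj}=(1+\delta(x)d_j)^{-1}+o(1)$. This lower bound also lets us use the weak convergence of $\frac1n\sum_j{\bm\delta}_{\tau_j}$ in \eqref{eq:X1} with $M=R$. Together with \eqref{eq:delta}, this gives
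	\begin{align*}
		X_1RX_1^*\to\int\frac{v(t\gamma)P+d(t)I_L}{1+\delta(x)d(t)}\,\nu(dt)=\alpha(x)P+\left(x+\frac c{\delta(x)}\right)I_L.
	\end{align*}
	Since $-c/\delta=\alpha f$, the first claim follows.\qed
\end{proof}

Let $x>S^+$ differ from all the $\Lambda_j$. As $Q\succ0$, block elimination and Sylvester's law of inertia show that $xI_N-\hat S_N$ and $K_n(x)$ have the same number of negative eigenvalues. The limit of $K_n(x)$ is diagonal and invertible, and its $j$-th diagonal entry is negative exactly when $j\in\mathcal L$ and $\Lambda_j>x$. So for large $n$,
\begin{align*}
	\#\{\text{eigenvalues of }\hat S_N\text{ larger than }x\}=\#\{j\in\mathcal L:\Lambda_j>x\}.
\end{align*}
Applying this to a countable dense set of such $x$ proves Item~0 for $\hat S_N$. Theorem~\ref{th:1} and Weyl's inequality transfer it to $\hat C_N$. Item~1 follows from the continuity of $f$.

\subsection{Bilinear form estimation}
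\label{sec:eigenvectors}

Fix $j\in\mathcal L$, and put $\Lambda=\Lambda_j$ and $\hat\Pi=\sum_{k:\,p_k=p_j}\hat u_k\hat u_k^*$. Choose $r>0$ such that $2r$ is smaller than the distance from $\Lambda$ to $S^+$ and to each $\Lambda_k\neq\Lambda$. Let $x=\Lambda+\eta$, with $\eta\in(0,r)$ fixed. By Item~0, the eigenvalues $\hat\lambda_k$ with $p_k=p_j$ tend to $\Lambda$, and all others are eventually at distance at least $r$ from $x$. The spectral theorem gives
\begin{align}
	\label{eq:projector}
	\limsup_n\left\Vert\hat\Pi-\eta\,(xI_N-\hat C_N)^{-1}\right\Vert\leq\frac\eta r.
\end{align}
In particular this resolvent is bounded, so by Theorem~\ref{th:1} we may replace $\hat C_N$ by $\hat S_N$ in \eqref{eq:projector}.

Write $a_1=U^*a$ and $a_2=U_\perp^*a$, and likewise for $b$. The block inversion formula and Lemma~\ref{le:schur} give
\begin{align*}
	a^*(xI_N-\hat S_N)^{-1}b&=a_2^*Qb_2+(a_1+X_1X_2^*Qa_2)^*K_n(x)^{-1}(b_1+X_1X_2^*Qb_2)\\
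	&=a_2^*Qb_2+\sum_{k=1}^L\frac{a^*u_ku_k^*b}{\alpha(x)(f(x)-p_k)}+o(1).
\end{align*}
By \eqref{eq:Q}, $\limsup_n|a_2^*Qb_2|\leq1/r$. Therefore
\begin{align*}
	\limsup_n\left|a^*\hat\Pi b-\sum_{k=1}^L\frac{\eta}{\alpha(\Lambda+\eta)(f(\Lambda+\eta)-p_k)}\,a^*u_ku_k^*b\right|\leq\frac{2\eta}r.
\end{align*}
Now let $\eta\to0$ along a sequence. The coefficients in the sum do not depend on $n$, and $|a^*u_ku_k^*b|\leq1$. Since $f(\Lambda)=p_j$, the $k$-th coefficient tends to zero if $p_k\neq p_j$. If $p_k=p_j$, it tends to $1/(\alpha(\Lambda)f'(\Lambda))$, which is $1/\omega(\Lambda)$ by \eqref{eq:omega}. Thus
\begin{align*}
	\omega(\Lambda)\,a^*\hat\Pi b-\sum_{k:\,p_k=p_j}a^*u_ku_k^*b\asto0.
\end{align*}
Finally $\omega(\hat\lambda_k)\asto\omega(\Lambda)$ whenever $p_k=p_j$. This proves Item~2 and completes the proof of Theorem~\ref{th:2}.\qed

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2010)]{BS10}
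Bai, Z.D., Silverstein, J.W., 2010. Spectral Analysis of Large Dimensional Random Matrices, 2nd ed. Springer.

\bibitem[Baik and Silverstein(2006)]{BAI06}
Baik, J., Silverstein, J.W., 2006. Eigenvalues of large sample covariance matrices of spiked population models. J. Multivariate Anal. 97, 1382--1408.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{BEN12}
Benaych-Georges, F., Nadakuditi, R.R., 2012. The singular values and vectors of low rank perturbations of large rectangular random matrices. J. Multivariate Anal. 111, 120--135.

\bibitem[Couillet(2015)]{COU15}
Couillet, R., 2015. Robust spiked random matrices and a robust G-MUSIC estimator. J. Multivariate Anal. 140, 139--161. Theorem numbers refer to the arXiv preprint of April 2014.

\bibitem[Couillet et~al.(2014)]{CPS14}
Couillet, R., Pascal, F., Silverstein, J.W., 2014. Robust estimates of covariance matrices in the large dimensional regime. IEEE Trans. Inform. Theory 60. arXiv:1204.5320.

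\bibitem[Couillet et~al.(2015)]{CPS15}
Couillet, R., Pascal, F., Silverstein, J.W., 2015. The random matrix regime of Maronna's M-estimator with elliptically distributed samples. J. Multivariate Anal. 139. arXiv:1311.7034.

\bibitem[Johnstone and Yang(2018)]{JOH18}
Johnstone, I.M., Yang, J., 2018. Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data. arXiv:1810.10427.

\bibitem[Kammoun and Alouini(2014)]{KAM17}
Kammoun, A., Alouini, M.-S., 2014. The random matrix regime of Maronna's M-estimator for observations corrupted by elliptical noises. arXiv:1412.8344.

\bibitem[Kent and Tyler(1991)]{KEN91}
Kent, J.T., Tyler, D.E., 1991. Redescending M-estimates of multivariate location and scatter. Ann. Statist. 19, 2102--2119.

\bibitem[Krasnosel'skii(1964)]{KRA64}
Krasnosel'skii, M.A., 1964. Positive Solutions of Operator Equations. Noordhoff.

\bibitem[Ledoux(2001)]{LED01}
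Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society.

\bibitem[Louart and Couillet(2022)]{LOU22}
Louart, C., Couillet, R., 2022. A concentration of measure and random matrix approach to large-dimensional robust statistics. Ann. Appl. Probab. 32, 4737--4762.

\bibitem[Mar\v{c}enko and Pastur(1967)]{MAR67}
Mar\v{c}enko, V.A., Pastur, L.A., 1967. Distribution of eigenvalues for some sets of random matrices. Math. USSR-Sb. 1, 457--483.

\bibitem[Maronna(1976)]{MAR76}
Maronna, R.A., 1976. Robust M-estimators of multivariate location and scatter. Ann. Statist. 4, 51--67.

\bibitem[Paul(2007)]{PAU07}
Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statist. Sinica 17, 1617--1642.

\bibitem[Romanov et~al.(2022)]{ROM23}
Romanov, E., Kur, G., Nadler, B., 2022. Tyler's and Maronna's M-estimators: non-asymptotic concentration results. arXiv:2206.10167.

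\bibitem[Silverstein and Bai(1995)]{SIL95}
Silverstein, J.W., Bai, Z.D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J. Multivariate Anal. 54, 175--192.

\bibitem[Silverstein and Choi(1995)]{CHO95}
Silverstein, J.W., Choi, S.-I., 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivariate Anal. 54, 295--309.

\bibitem[Sra and Hosseini(2015)]{SRA15}
Sra, S., Hosseini, R., 2015. Conic geometric optimization on the manifold of positive definite matrices. SIAM J. Optim. 25. arXiv:1312.1039.

\bibitem[Yates(1995)]{YAT95}
Yates, R.D., 1995. A framework for uplink power control in cellular radio systems. IEEE J. Sel. Areas Commun. 13, 1341--1347.

\bibitem[Zhang et~al.(2016)]{ZHA16}
Zhang, T., Cheng, X., Singer, A., 2016. Mar\v{c}enko--Pastur law for Tyler's M-estimator. J. Multivariate Anal. 149. arXiv:1401.3424.

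\end{thebibliography}

\end{document}
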